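\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\sq}{\mathbin{\fatsemi}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cod}{\mathrm{cod}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\conc}{\mathbin{@}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\terms}[1]{\langle#1\rangle}
\newcommand{\interp}[1]{\llbracket#1\rrbracket}
\newcommand{\rw}{\longrightarrow}
\newcommand{\conv}[1]{\longleftrightarrow^*_{#1}}

\title{A Short Proof of Term-based Normalization for Effect-free PROs and Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Term-based Normalization}
\institute{}

\begin{document}
\maketitle

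\begin{abstract}
Many different terms denote the same string diagram. Cailler, Delorme, Perdrix and Tourret gave two rewriting systems that bring preprocessed terms to a unique representative, one for free PROs without states or effects and one for permutations. The key steps of their proofs are checked in Isabelle/HOL. We give a short, self-contained proof by hand that both systems (with two misprints corrected) terminate, and that on preprocessed terms they are confluent and complete for the coherence equations. For uniqueness, a term is run as a function on lists, and the last layer of a normal form is read off the output and cancelled. For termination, one lemma serves both systems. In the first case it suffices that every generator has an output, so states are allowed.
\end{abstract}

\section{Introduction}

String diagrams are a common notation for circuits and other processes built by sequential and parallel composition \cite{selinger}. A proof assistant usually stores such a diagram as a term, and the term records choices that the picture does not show. For example, $(f\otimes\id_1)\sq(\id_1\otimes g)$ and $(\id_1\otimes g)\sq(f\otimes\id_1)$ both draw a one-wire box $f$ above a one-wire box $g$. The \emph{coherence equations} identify such terms, and a certificate that two terms denote the same diagram is a chain of these equations.

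Cailler, Delorme, Perdrix and Tourret \cite{cdpt} obtain such certificates from two term rewriting systems. The system $\RR$ handles a free PRO whose generators all have an input and an output, and the system $\RR_0$ handles permutations. Their main result is that both systems terminate and are confluent on preprocessed terms, so that two such terms with the same normal form, or the same permutation, can be rewritten into each other \cite[Theorems~11 and~23]{cdpt}.

Their termination proofs use four quantities, one of which is real-valued and depends on a parameter chosen from the term. Their confluence proof for $\RR$ shows that a recursive normalizing map $\NF$ is invariant under each of the eleven rules, which means comparing the results of nested insertions into lists of layers. These verifications are carried out in Isabelle/HOL.

\paragraph{Contributions.}
We reprove both theorems for the same rules and the same normal forms, with every verification written out. Two misprints are corrected in Section~\ref{sec:perm}. The proof rests on two observations.
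\begin{itemize}
\item \emph{A normal form displays its last layer.} Let the wires carry symbolic values, so that a term becomes an injective function on lists. Functions satisfy the coherence equations, so this function is invariant under rewriting. In the output of a normal form, the last layer is found at the last complete block of outputs of a generator, or at the last descent in the case of permutations. Cancelling that layer and repeating proves uniqueness (Lemmas~\ref{lem:unique} and~\ref{lem:uniqueperm}).
\item \emph{All two-layer-to-two-layer rules terminate for the same reason.} Each of them moves the second layer down. With one integer weight for the other rules, this gives a single termination lemma for both systems (Lemma~\ref{lem:termination}).
\end{itemize}
For $\RR$, the argument gives slightly more than \cite{cdpt}. Generators need an output but may have no input. We also prove that $\NF$ characterizes equality under the coherence equations, whereas \cite{cdpt} assumes that $\NF$ captures diagrammatic equivalence.

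\paragraph{Related Work.}
The rules, the normal forms and the map $\NF$ are those of \cite{cdpt}, and they are also the subject of Chapter~6 of Delorme's thesis \cite{thesis}. Our weight $\beta$ is a variant of theirs. For lists of layers, the normal form is essentially the canonical derivation of a string rewriting system, which goes back to Griffiths \cite{griffiths}. Delpeuch and Vicary \cite{dv} normalize connected diagrams by exchanges. They use local confluence and Newman's lemma, and they pass from terms to lists of layers through the Joyal--Street theorem. Evaluation makes both steps unnecessary here.

Forest and Mimram \cite{fm} prove termination of interchange by comparing the widths of layers lexicographically. Our list $w$ adapts their idea to unflattened terms. Pous \cite{pous} obtains a different normal form, with a Rocq tactic, when every generator has an output. He observes that all nodes of such a diagram are reachable from its outputs, and Lemma~\ref{lem:unique} is an algebraic counterpart of that remark. The evaluation itself is the standard Herbrand interpretation. The canonical form for permutations is the classical factorization into cycles of consecutive positions, which Lafont \cite{lafont} treats diagrammatically. None of these results is used in our proofs.

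\paragraph{Outline of the Paper.}
Section~\ref{sec:background} recalls terms and coherence equations. Section~\ref{sec:pro} treats $\RR$ and contains the two lemmas on terms that both systems share. Section~\ref{sec:perm} treats $\RR_0$, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Terms}

Let $\Sigma$ be a set of generators $g$, each with $\dom(g)\in\N$ inputs and $\cod(g)\in\N$ outputs, and put $\df(g)=\dom(g)-\cod(g)$. A generator is a \emph{state} if it has no input and an \emph{effect} if it has no output. We write $t:n\to m$ for a term with $\dom(t)=n$ and $\cod(t)=m$. The set $\terms{\Sigma}$ of terms is generated by
\begin{itemize}
\item the generators, and the \emph{identities} $\id_n:n\to n$;
\item $u\sq v:n\to m$, for $u:n\to p$ and $v:p\to m$;
\item $u\otimes v:n+p\to m+q$, for $u:n\to m$ and $v:p\to q$.
\end{itemize}
The \emph{swaps} $\sigma_{n,m}:n+m\to n+m$, for $n,m\in\N$, form a set of generators $\Sigma_0$. Between terms, the sign $=$ means syntactic equality.

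\subsection{Diagrammatic Equivalence}

Let $\equiv$ be the least congruence on $\terms{\Sigma}$ containing the well-typed instances of
\begin{gather}
\id_n\sq t\equiv t\equiv t\sq\id_m, \label{eq:sid}\\
(t\sq u)\sq v\equiv t\sq(u\sq v), \label{eq:sass}\\
(t\otimes u)\otimes v\equiv t\otimes(u\otimes v), \label{eq:pass}\\
\id_{n+m}\equiv\id_n\otimes\id_m, \label{eq:idid}\\
t\otimes\id_0\equiv t\equiv\id_0\otimes t, \label{eq:pid}\\
(u_1\sq u_2)\otimes(v_1\sq v_2)\equiv(u_1\otimes v_1)\sq(u_2\otimes v_2). \label{eq:inter}
\end{gather}
The quotient is the free PRO on $\Sigma$. The PRO of permutations is the quotient of $\terms{\Sigma_0}$ by the least congruence $\equiv_0$ that satisfies \eqref{eq:sid}--\eqref{eq:inter} and, for $t:n\to m$,
\begin{gather}
\sigma_{n,0}\equiv_0\id_n\equiv_0\sigma_{0,n}, \label{eq:empty}\\
\sigma_{n,m}\sq\sigma_{m,n}\equiv_0\id_{n+m}, \label{eq:inv}\\
(t\otimes\id_k)\sq\sigma_{m,k}\equiv_0\sigma_{n,k}\sq(\id_k\otimes t), \label{eq:nat}\\
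\sigma_{n+k,m+\ell}\equiv_0(\id_n\otimes\sigma_{k,m}\otimes\id_\ell)\sq(\sigma_{n,m}\otimes\sigma_{k,\ell})\sq(\id_m\otimes\sigma_{n,\ell}\otimes\id_k). \label{eq:sym}
\end{gather}
By \eqref{eq:sid} and \eqref{eq:inter}, tensoring with an identity on either side distributes over $\sq$, and for $u:n\to m$ and $v:p\to q$ we have
\begin{equation}\label{eq:slide}
(u\otimes\id_p)\sq(\id_m\otimes v)\;\equiv\;u\otimes v\;\equiv\;(\id_n\otimes v)\sq(u\otimes\id_q).
\end{equation}
In calculations modulo $\equiv$ or $\equiv_0$, we use this distributivity and \eqref{eq:sid}--\eqref{eq:pid} without comment.

\subsection{Notations}

Lists are written $xs=[xs_1,\dots,xs_p]$, with length $|xs|=p$ and concatenation $\conc$. A rewrite rule may be applied in any context $K[\cdot]$, that is, to any subterm. A term is \emph{irreducible} if no rule applies to it. We write $\conv{\RR}$ for the equivalence relation generated by the steps of $\RR$. Termination and confluence have their usual meaning \cite{trs}.

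\section{Term Rewriting in an Effect-free PRO}\label{sec:pro}

Throughout this section, $\cod(g)>0$ for all $g\in\Sigma$. The exceptions are Definitions~\ref{def:nf} and~\ref{def:padded} and Lemmas~\ref{lem:termination} and~\ref{lem:shape}, which are valid for any set of generators.

\subsection{Normal Form and Evaluation}

\begin{definition}[normal form]\label{def:nf}
A \emph{layer} is a term $L^k_\ell(g)=\id_k\otimes(g\otimes\id_\ell)$, where $g$ is a generator. Its \emph{upper width} is $k$ and its \emph{lower width} is $\ell$. A \emph{pre-normal form} is a right-nested composition
\[
L^{k_1}_{\ell_1}(g_1)\sq\bigl(L^{k_2}_{\ell_2}(g_2)\sq(\cdots\sq L^{k_p}_{\ell_p}(g_p))\bigr)
\]
of $p\ge0$ layers, understood as an identity when $p=0$. It is a \emph{normal form} if $k_i<k_{i+1}+\dom(g_{i+1})$ for $1\le i<p$.
\end{definition}

The \emph{preprocessed} terms of \cite{cdpt} are those in which every generator has been wrapped in a layer. Reassociating a tensor product can break a layer apart, so we work in a larger class that is closed under rewriting.

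\begin{definition}[padded term]\label{def:padded}
A term is \emph{padded} if each occurrence of a generator lies within the left argument of some $\otimes$ and within the right argument of some $\otimes$.
\end{definition}

Preprocessed terms are padded, and by \eqref{eq:pid} every term is equivalent to a preprocessed one. We now let terms act on symbolic values. The triple $(g,j,xs)$ below stands for the $j$th output of $g$ on the inputs $xs$.

\begin{definition}[evaluation]\label{def:ev}
Let $X$ be the least set that contains the positive integers and the formal triples $(g,j,xs)$ with $g\in\Sigma$, $1\le j\le\cod(g)$ and $xs\in X^{\dom(g)}$. For $t:n\to m$, define $\ev_t:X^n\to X^m$ by
\begin{gather*}
\ev_{\id_n}(xs)=xs,\qquad \ev_g(xs)=[(g,1,xs),\dots,(g,\cod(g),xs)],\\
\ev_{u\sq v}=\ev_v\circ\ev_u,\qquad \ev_{u\otimes v}(xs\conc ys)=\ev_u(xs)\conc\ev_v(ys),
\end{gather*}
where $|xs|=\dom(u)$ in the last clause. The \emph{output} of $t$ is $\out(t)=\ev_t([1,\dots,n])$.
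\end{definition}

\begin{lemma}\label{lem:ev}
Every $\ev_t$ is injective, and $t_1\equiv t_2$ implies $\ev_{t_1}=\ev_{t_2}$.
\end{lemma}
\begin{proof}
Since $\cod(g)>0$, the list $\ev_g(xs)$ has a first entry, and this entry records $xs$. Composites and products of injections are injections. Equations \eqref{eq:sid}--\eqref{eq:inter} hold for composition and cartesian product of arbitrary functions on lists. \qed
\end{proof}

Say that a \emph{block starts at position $i$} of a list $ys$ if $[ys_i,ys_{i+1},\dots]$ has a prefix of the form $\ev_g(xs)$. This depends only on the entries from position $i$ onward.

\begin{example}
Let $A:1\to1$ and $B:2\to2$. The normal form $L^1_1(A)\sq(L^0_1(B)\sq L^2_0(A))$ has output
\[
[(B,1,xs),\,(B,2,xs),\,(A,1,[3])],\qquad\text{where } xs=[1,(A,1,[2])].
\]
Blocks start at positions $1$ and $3$. The last block reveals the last layer, which is an $A$ with two wires above it.
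\end{example}

\begin{lemma}\label{lem:unique}
Two normal forms with the same evaluation are equal.
\end{lemma}
\begin{proof}
The output of an identity consists of integers and has no block. We claim that \emph{if a normal form $t$ has last layer $L^k_\ell(g)$, then the last block of $\out(t)$ starts at position $k+1$}.

We use induction on the number of layers. Let $t'$ be the normal form obtained by deleting the last layer of $t$, and write
\[
\out(t')=as\conc xs\conc cs,\qquad \out(t)=as\conc\ev_g(xs)\conc cs,
\]
with $|as|=k$ and $|xs|=\dom(g)$. Either $t'$ is an identity, or its last layer has upper width $k'<k+\dom(g)$ and the last block of $\out(t')$ starts at $k'+1\le|as\conc xs|$. In both cases no block starts in $cs$. In $\out(t)$, a block starts at the first entry of $\ev_g(xs)$. None starts at its other entries, because their middle component is not $1$. This proves the claim.

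So $\out(t)$ tells whether $t$ is an identity. If it is not, $\out(t)$ determines $k$, then $g$ from the entry at position $k+1$, and then $\ell$ from the length. Two normal forms $t_1,t_2$ with the same evaluation are therefore the same identity, or they have the same last layer $L$. In the latter case, deleting $L$ leaves normal forms $t_1',t_2'$ with $\ev_L\circ\ev_{t_1'}=\ev_L\circ\ev_{t_2'}$. Since $\ev_L$ is injective, $\ev_{t_1'}=\ev_{t_2'}$, and we conclude by induction on the number of layers. \qed
\end{proof}

\subsection{Termination and Confluence}

The system $\RR$ of \cite{cdpt} is shown in Fig.~\ref{fig:R}. The \emph{long form} of a rule $L_1\sq L_2\rw L_1'\sq L_2'$ between layers is $L_1\sq(L_2\sq t)\rw L_1'\sq(L_2'\sq t)$, with the same side condition. The long form of $L_1\sq L_2\rw L'$ is $L_1\sq(L_2\sq t)\rw L'\sq t$.

\begin{figure}[t]
\[
\begin{array}{ll@{\qquad}ll}
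\text{(R1)} & (t\sq u)\sq v\rw t\sq(u\sq v) & \text{(R2)} & (t\otimes u)\otimes v\rw t\otimes(u\otimes v)\\[2pt]
\text{(R3)} & \id_n\sq t\rw t & \text{(R4)} & t\sq\id_n\rw t\\[2pt]
\text{(R5)} & \id_n\otimes\id_m\rw\id_{n+m} & \text{(R6)} & \id_n\otimes(\id_m\otimes t)\rw\id_{n+m}\otimes t\\[2pt]
\text{(R7)} & \multicolumn{3}{l}{u\otimes v\rw(u\otimes\id_{\dom(v)})\sq(\id_{\cod(u)}\otimes v)\quad\text{if neither $u$ nor $v$ is an identity}}\\[2pt]
\text{(R8)} & \multicolumn{3}{l}{\id_n\otimes(u\sq v)\rw(\id_n\otimes u)\sq(\id_n\otimes v)}\\[2pt]
\text{(R9)} & \multicolumn{3}{l}{(u\sq v)\otimes\id_n\rw(u\otimes\id_n)\sq(v\otimes\id_n)}\\[2pt]
\text{(R10)} & \multicolumn{3}{l}{L^{k_1}_{\ell_1}(g_1)\sq L^{k_2}_{\ell_2}(g_2)\rw L^{k_2}_{\ell_2+\df(g_1)}(g_2)\sq L^{k_1-\df(g_2)}_{\ell_1}(g_1)\quad\text{if }k_1\ge k_2+\dom(g_2)}\\[2pt]
\text{(R11)} & \multicolumn{3}{l}{\text{the long form of (R10)}}
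\end{array}
\]
\caption{The system $\RR$.}\label{fig:R}
\end{figure}

\begin{proposition}\label{prop:sound}
If $t_1\rw_\RR t_2$, then $t_1\equiv t_2$.
\end{proposition}
\begin{proof}
Rules (R1)--(R6) follow from \eqref{eq:sid}--\eqref{eq:idid}. Rule (R7) is \eqref{eq:slide}, and (R8) and (R9) are distributivity. In (R10), put $m=k_1-k_2-\dom(g_2)\ge0$. Typing gives $\ell_2=m+\cod(g_1)+\ell_1$. The two new widths on the right-hand side are then $m+\dom(g_1)+\ell_1$ and $k_2+\cod(g_2)+m$. By \eqref{eq:slide}, both sides are equivalent to $\id_{k_2}\otimes g_2\otimes\id_m\otimes g_1\otimes\id_{\ell_1}$. A long form follows from its rule by \eqref{eq:sass}. \qed
\end{proof}

For termination, choose an integer \emph{weight} $\beta(g)\ge7$ for each generator, and extend it to terms by
\[
\beta(\id_n)=3,\qquad\beta(u\sq v)=\beta(u)+\beta(v)+1,\qquad\beta(u\otimes v)=\beta(u)\beta(v).
\]
Every term other than an identity weighs at least $7$. A \emph{shift} is a rule $L_1\sq L_2\rw L_1'\sq L_2'$, or its long form, in which the four layers have the same weight and $L_2'$ has a strictly larger upper width than $L_2$.

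\begin{lemma}\label{lem:termination}
Consider a system made of \textup{(R1)--(R9)} and further rules that preserve $\dom$ and $\cod$. If each further rule strictly decreases $\beta$ or is a shift, then the system terminates.
\end{lemma}
\begin{proof}
Rules (R3)--(R6) visibly decrease $\beta$. With $x=\beta(u)$ and $y=\beta(v)$, the right-hand sides of (R7)--(R9) weigh $3x+3y+1$. The left-hand sides of (R8) and (R9) weigh $3x+3y+3$. That of (R7) weighs $xy$, which is larger than $3x+3y+1$ because $(x-3)(y-3)\ge16>10$. Rules (R1) and (R2) and the shifts preserve $\beta$. Both operations on weights are strictly increasing in each argument, so all of this remains true in any context. An infinite rewrite sequence would thus eventually use only (R1), (R2) and shifts.

To rule this out, define a list $w(t)$ of natural numbers. It is empty for identities and generators, and
\[
w(u\diamond v)=[\beta(u),\cod(v)]\conc w(v)\conc w(u)\qquad\text{for }\diamond\in\{\sq,\otimes\}.
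\]
The remaining rules preserve the number of binary symbols, hence the length of $w$. They also decrease $w$ lexicographically. For (R1) and (R2), the first entry drops from $\beta(t\diamond u)$ to $\beta(t)$. For a shift, we have
\begin{align*}
w(L_1\sq L_2)&=[\beta(L_1),\cod(L_2)]\conc w(L_2)\conc w(L_1),\\
w(L_1\sq(L_2\sq t))&=[\beta(L_1),\cod(t),\beta(L_2),\cod(t)]\conc w(t)\conc w(L_2)\conc w(L_1).
\end{align*}
The entries before $w(L_2)$ are unchanged by the shift, and so is $\cod(L_2)$. If $L_2$ has upper width $k$, then $w(L_2)$ begins with $[3,\cod(L_2)-k]$, and this decreases.

Finally, $w(K[s])=as\conc w(s)\conc bs$, where $as$ and $bs$ depend only on $K$, $\beta(s)$ and $\cod(s)$. So the decrease persists in any context. The lexicographic order on lists of natural numbers of a fixed length is well-founded, which is a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:term}
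$\RR$ terminates.
\end{proposition}
\begin{proof}
Give every generator weight $7$. Then (R10) and (R11) are shifts, because
\begin{equation}\label{eq:down}
k_1-\df(g_2)\ge k_2+\cod(g_2)>k_2.
\end{equation}
Lemma~\ref{lem:termination} applies. \qed
\end{proof}

\begin{lemma}\label{lem:shape}
Padded terms remain padded under \textup{(R1)--(R9)}, and under rules that replace two consecutive layers by one or two layers, long forms included. A padded term that is irreducible for \textup{(R1)--(R9)} is a pre-normal form.
\end{lemma}
\begin{proof}
In these rules, any generator written on the right-hand side lies in a layer. Moreover, if one of the variables $t,u,v$ lies within a left (or right) argument of a $\otimes$ on the left-hand side, then it does so on the right-hand side too. This gives the first statement.

Let $u\otimes v$ be irreducible. By (R5) and (R7), exactly one of $u,v$ is an identity. By (R8) and (R9), the other is not a sequential composition. If $v$ is the identity, then $u$ is a generator by (R2). If $u$ is the identity, then $v$ is a generator or an irreducible product $v_1\otimes v_2$. In the latter case $v_1$ is not an identity by (R6), so $v=g\otimes\id_\ell$ by the previous case.

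By (R1), (R3) and (R4), an irreducible term is therefore an identity or a right-nested composition of factors of the forms $g$, $g\otimes\id_\ell$, $\id_k\otimes g$ and $L^k_\ell(g)$. In a padded term only the last form can occur. \qed
\end{proof}

\begin{proposition}\label{prop:conf}
Every padded term $t$ has exactly one irreducible $\RR$-reduct, and it is the unique normal form with evaluation $\ev_t$. In particular, $\RR$ is confluent on padded terms.
\end{proposition}
\begin{proof}
An irreducible reduct $s$ exists by Proposition~\ref{prop:term}. It is a pre-normal form by Lemma~\ref{lem:shape}, and a normal form because (R10) and (R11) do not apply. Proposition~\ref{prop:sound} and Lemma~\ref{lem:ev} give $\ev_s=\ev_t$, so Lemma~\ref{lem:unique} determines $s$. Any two reducts of $t$ rewrite to irreducible reducts of $t$, hence both rewrite to $s$. \qed
\end{proof}

The theorem of \cite{cdpt} is phrased with the normalizing map, which we have not needed so far. It is defined by $\NF(\id_n)=\id_n$, $\NF(g)=L^0_0(g)$,
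\[
\NF(u\otimes v)=\NF(u)\star\NF(v)\quad\text{and}\quad\NF(u\sq v)=\NF(u)\bullet\NF(v).
\]
Here $u\star v$ lists the layers of $u$ with lower widths increased by $\dom(v)$, followed by the layers of $v$ with upper widths increased by $\cod(u)$. The term $u\bullet v$ is obtained by inserting the layers of $u$ into $v$, from last to first. Each layer is placed in front and then moved to the right by (R10) for as long as the side condition holds.

\begin{lemma}\label{lem:NF}
For every term $t$, $\NF(t)$ is a normal form and $\NF(t)\equiv t$.
\end{lemma}
\begin{proof}
Let $u,v$ be normal forms. We have $u\star v\equiv u\otimes v$ by \eqref{eq:slide}, and $u\bullet v\equiv u\sq v$ by Proposition~\ref{prop:sound}. In $u\star v$, the only new inequality is at the junction. It holds because the last layer of $u$ has upper width less than $\cod(u)$. During an insertion, the other layers keep their order, generators and upper widths. The inserted layer satisfies the required inequality with its predecessor by \eqref{eq:down}, and with its successor because it has stopped. The lemma follows by induction on $t$. \qed
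\end{proof}

\begin{theorem}\label{thm:pro}
Let $\Sigma$ contain no effect. Then $\RR$ terminates on all terms and is confluent on padded terms, in particular on preprocessed ones. Every padded term $t$ rewrites to $\NF(t)$, and for padded $t_1,t_2$,
\[
\NF(t_1)=\NF(t_2)\iff t_1\conv{\RR}t_2\iff t_1\equiv t_2\iff\ev_{t_1}=\ev_{t_2}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:NF} and~\ref{lem:ev}, $\NF(t)$ is a normal form with evaluation $\ev_t$. It is thus the reduct given by Proposition~\ref{prop:conf}. So the first condition implies the second. The second implies the third by Proposition~\ref{prop:sound}, the third implies the fourth by Lemma~\ref{lem:ev}, and the fourth implies the first by Lemma~\ref{lem:unique}. \qed
\end{proof}

\section{Term Rewriting for Permutations}\label{sec:perm}

We now work in $\terms{\Sigma_0}$ modulo $\equiv_0$. The proof has the same structure, with descents in place of blocks.

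\subsection{Canonical Form and Interpretation}

Terms now act on lists of integers. We keep the clauses of Definition~\ref{def:ev} for $\id_n$, $\sq$ and $\otimes$, and put
\[
\ev_{\sigma_{n,m}}(xs\conc ys)=ys\conc xs\qquad(|xs|=n,\ |ys|=m).
\]
Then $\ev_t$ is a bijection that moves the entry at each position $i$ to a position $\interp{t}(i)$. The permutation $\interp{t}$ is the \emph{interpretation} of $t$, and $\interp{t}$ and $\ev_t$ determine each other.\footnote{Thus $\interp{\sigma_{n,m}}=(m+1,\dots,m+n,1,\dots,m)$. The definition printed in \cite{cdpt} has $n$ and $m$ interchanged. The formula given here is the one that agrees with their value $\interp{\sigma_{d,1}}=(2,\dots,d+1,1)$ and with rule (R14).}

Evaluation is invariant under $\equiv_0$. Equations \eqref{eq:sid}--\eqref{eq:inv} are immediate. Both sides of \eqref{eq:nat} send $xs\conc ys$ to $ys\conc\ev_t(xs)$. Both sides of \eqref{eq:sym} send $as\conc bs\conc cs\conc ds$, with parts of lengths $n,k,m,\ell$, to $cs\conc ds\conc as\conc bs$.

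Let $\tau_d=\sigma_{d,1}$, called a \emph{toboggan} in \cite{cdpt}. On $N$ wires, write
\[
T(a,b)=L^{a-1}_{N-b}(\tau_{b-a})\qquad(1\le a\le b\le N).
\]
This layer takes the entry at position $b$ and reinserts it at position $a$.

\begin{definition}[canonical form]
A \emph{canonical form} is a pre-normal form with layers $T(a_1,b_1),\dots,T(a_p,b_p)$, where $p\ge0$, each $a_i<b_i$, and $a_1<\dots<a_p$.
\end{definition}

A list $ys$ has a \emph{descent} at position $i$ if $ys_i>ys_{i+1}$.

\begin{example}
On four wires, $T(1,3)\sq T(2,4)$ has output $[3,4,1,2]$. The last descent is at position $2$, and two later entries are smaller than the entry there. This identifies the last layer as $T(2,2+2)$.
\end{example}

\begin{lemma}\label{lem:uniqueperm}
Two canonical forms with the same interpretation are equal.
\end{lemma}
\begin{proof}
The output of an identity has no descent. We claim that \emph{if a canonical form $t$ has last layer $T(a,b)$, then the last descent of $\out(t)$ is at position $a$, and exactly $b-a$ later entries are smaller than the entry at $a$}.

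Let $zs$ be the output of $t$ without its last layer. By induction, $zs$ has no descent at a position $\ge a$, so $zs_a<\dots<zs_N$. From position $a$ onward, $\out(t)$ reads
\[
zs_b,\ zs_a,\dots,zs_{b-1},\ zs_{b+1},\dots,zs_N,
\]
which proves the claim since $a<b$.

So $\out(t)$ tells whether $t$ is an identity, and otherwise determines its last layer. The evaluation of this layer is injective, so we cancel it and conclude by induction as in Lemma~\ref{lem:unique}. \qed
\end{proof}

\subsection{Termination and Confluence}

The system $\RR_0$ consists of (R1)--(R9) and the rules of Fig.~\ref{fig:R0}. These are the rules of \cite{cdpt} under the change of variables $a=k_1+1$, $b=a+d_1$, $c=k_2+1$, $e=c+d_2$.\footnote{In \cite{cdpt}, rule (R22) is printed with two identical sides. The accompanying text describes it as the long form of (R21), and we take it as such.}

\begin{figure}[t]
\[
\begin{array}{l@{\quad}l@{\qquad}l}
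\text{(R12)} & \sigma_{0,n}\rw\id_n\\[2pt]
\text{(R13)} & \sigma_{n,0}\rw\id_n\\[2pt]
\text{(R14)} & \multicolumn{2}{l}{\sigma_{n+1,m+2}\rw(\sigma_{n+1,m+1}\otimes\id_1)\sq(\id_{m+1}\otimes\tau_{n+1})}\\[2pt]
\text{(R15)} & T(a,b)\sq T(c,e)\rw T(c,e)\sq T(a+1,b+1) & \text{if } b<e\\[2pt]
\text{(R17)} & T(a,b)\sq T(c,e)\rw T(c,e-1)\sq T(a+1,b) & \text{if } a<e\le b\\[2pt]
\text{(R19)} & T(a,b)\sq T(c,e)\rw T(c,b) & \text{if } e=a\\[2pt]
\text{(R21)} & T(a,b)\sq T(c,e)\rw T(c,e)\sq T(a,b) & \text{if } e<a
\end{array}
\]
\caption{The additional rules of $\RR_0$. The last four require $a<b$, $c<e$ and $c\le a$. Their long forms are (R16), (R18), (R20) and (R22).}\label{fig:R0}
\end{figure}

\begin{proposition}\label{prop:sound0}
If $t_1\rw_{\RR_0}t_2$, then $t_1\equiv_0t_2$, and hence $\interp{t_1}=\interp{t_2}$.
\end{proposition}
\begin{proof}
Rules (R1)--(R9) are treated as in Proposition~\ref{prop:sound}, and (R12) and (R13) are \eqref{eq:empty}. After simplification by \eqref{eq:empty}, equation \eqref{eq:sym} with $k=0$ and $\ell=1$ gives (R14). With $m=1$ and $\ell=0$ it gives $\tau_{n+k}\equiv_0(\id_n\otimes\tau_k)\sq(\tau_n\otimes\id_k)$, which is the first of the following identities:
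\begin{align}
T(a,b)\sq T(c,a)&\equiv_0T(c,b) && (c\le a\le b), \tag{F}\\
T(a,b)\sq T(c,e)&\equiv_0T(c,e)\sq T(a+1,b+1) && (c\le a\le b<e), \tag{N}\\
T(a,b)\sq T(c,e)&\equiv_0T(c,e)\sq T(a,b) && (c\le e<a\le b). \tag{C}
\end{align}
Identity (N) is \eqref{eq:nat} with $k=1$ and $t=\id_{a-c}\otimes\tau_{b-a}\otimes\id_{e-1-b}$, and (C) follows from \eqref{eq:slide}. These three cover (R19), (R15) and (R21).

For (R17), let $c\le a<e\le b$ and $S=T(e-1,e)$, so that $S\sq S\equiv_0\id_N$ by \eqref{eq:inv}. Then
\begin{align*}
T(a,b)\sq T(c,e)
&\equiv_0T(e,b)\sq S\sq T(a,e-1)\sq T(c,e) && \text{by (F) twice}\\
&\equiv_0T(e,b)\sq S\sq T(c,e)\sq T(a+1,e) && \text{by (N)}\\
&\equiv_0T(e,b)\sq T(c,e-1)\sq T(a+1,e) && \text{by (F) and \eqref{eq:inv}}\\
&\equiv_0T(c,e-1)\sq T(a+1,b) && \text{by (C) and (F).}
\end{align*}
The long forms follow by \eqref{eq:sass}. \qed
\end{proof}

\begin{proposition}\label{prop:term0}
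$\RR_0$ terminates.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:termination} with $\beta(\sigma_{n,m})=7^{m+1}$. Rules (R12) and (R13) decrease $\beta$. So does (R14), since $7^{m+3}>3\cdot7^{m+2}+3\cdot49+1$. All toboggans weigh $49$, so all layers $T(\cdot,\cdot)$ have the same weight. Hence (R19) and (R20), which remove a layer, decrease $\beta$. The remaining rules are shifts: the first argument of the second layer grows from $c$ to $a+1>c$ in (R15)--(R18), and from $c$ to $a>e>c$ in (R21) and (R22). \qed
\end{proof}

\begin{proposition}\label{prop:conf0}
Every padded term $t\in\terms{\Sigma_0}$ has exactly one irreducible $\RR_0$-reduct, and it is the unique canonical form with interpretation $\interp{t}$. In particular, $\RR_0$ is confluent on padded terms.
\end{proposition}
\begin{proof}
An irreducible reduct $s$ exists by Proposition~\ref{prop:term0}. Rules (R12)--(R14) preserve padding, because their new generators inherit all the ancestors of the old one. By Lemma~\ref{lem:shape}, $s$ is thus padded and is a pre-normal form.

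Since (R12)--(R14) do not apply, every layer of $s$ is some $T(a,b)$ with $a<b$. The four side conditions in Fig.~\ref{fig:R0} cover all values of $e$, so consecutive layers $T(a,b)$ and $T(c,e)$ of $s$ satisfy $a<c$. Hence $s$ is canonical. Proposition~\ref{prop:sound0} gives $\interp{s}=\interp{t}$, and Lemma~\ref{lem:uniqueperm} determines $s$. Confluence follows as in Proposition~\ref{prop:conf}. \qed
\end{proof}

\begin{theorem}\label{thm:perm}
The system $\RR_0$ terminates on all terms of $\terms{\Sigma_0}$ and is confluent on padded terms, in particular on preprocessed ones. For padded $t_1,t_2$,
\[
\interp{t_1}=\interp{t_2}\iff t_1\conv{\RR_0}t_2\iff t_1\equiv_0t_2.
\]
\end{theorem}
\begin{proof}
If $\interp{t_1}=\interp{t_2}$, then both terms rewrite to the same canonical form by Proposition~\ref{prop:conf0}. The second condition implies the third by Proposition~\ref{prop:sound0}. The third implies the first because evaluation is invariant under $\equiv_0$. \qed
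\end{proof}

\section{Conclusion}\label{sec:conclusion}

Theorems~\ref{thm:pro} and~\ref{thm:perm} contain the two main theorems of \cite{cdpt}. They follow from one termination lemma, one description of irreducible terms, and the fact that the last layer of a normal or canonical form can be read off its output. The hypothesis on effects cannot simply be dropped for these rules: if $g:0\to0$ is a generator, then (R10) rewrites $L^0_0(g)\sq L^0_0(g)$ to itself. Rewriting in PROPs with arbitrary generators, the further goal set in \cite{cdpt}, is not addressed here. Our proofs have not been formalized, but they use only lists, integers and structural induction, which should suit the certification pipeline proposed there.

\end{document}
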